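# A Bound on the Error of Cross Validation with a Tilted Training-Test Split

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns bounded the error of cross validation by the best sum of an approximation rate and an estimation rate, plus a term of order $\sqrt{\log(d_{max})/\gamma m}$ for testing on $\gamma m$ of the $m$ examples. We show that this term can be reduced by a polynomial factor when the estimation rate is uniform over each hypothesis class. The method scores all splits of the sample and draws one with probability proportional to its score. Both rates keep the coefficient 1, neither has to be known, and no margin or stability condition is imposed. Let $\rho$ be the estimation rate on the *full* sample. Up to logarithmic factors:

- The excess over the sum of the two rates falls from $(\rho/m)^{1/3}$, its order for the best ordinary split, to $(\rho^2/m)^{1/3}+m^{-1/2}$.
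- For classes of dimension at most $\sqrt m$ the excess is $m^{-1/2}$, as though every example were used both for training and for independent testing.
- If the input distribution is known, the excess is $m^{-1/2}$ in every dimension.

## 1 INTRODUCTION

We study model selection over nested classes $H_1\subset H_2\subset\cdots$ of boolean functions. Kearns [8] proved that withholding a fraction $\gamma$ of $m$ examples for testing gives, with high probability,

$$\epsilon_{cv}(m)\le\min_{d\le d_{max}}\{\epsilon_g(d)+\rho(d,(1-\gamma)m)\}+O\left(\sqrt{\frac{\log d_{max}}{\gamma m}}\right).\tag{1}$$

Here $\epsilon_g(d)$ is the best error in $H_d$, $\rho$ bounds the gap between training and generalization error, and $d_{max}$ is a complexity sufficient to fit any training sample. When $\rho$ decays as a power of the sample size, the split costs about $\gamma\rho$ in training and $1/\sqrt{\gamma m}$ in testing. The best compromise costs about $(\rho/m)^{1/3}$.

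The closest later work is that of Bartlett, Boucheron and Lugosi [2]. Weighting the classes as they do replaces $\log d_{max}$ by $\log d$, but leaves the dependence on $\gamma$. Their maximal discrepancy penalty and the Rademacher penalties of [2, 9] avoid the split, but lose a constant factor in the estimation rate. Faster test terms are available under margin or variance conditions [3, 13]. Localized penalties [1, 10] and optimal agnostic learners [11] obtain sharp orders of magnitude up to constant factors. They can be better when the noise is small, but their bounds do not keep the coefficient 1 on a distribution-dependent estimation rate. We keep that coefficient and also reduce the cost of the split.

Several ingredients are borrowed. Testing each example before training on it is the progressive validation of Blum, Kalai and Langford [4]. Our score is a betting product as in [15]. Averages of such scores over splits or orderings appear in [14, 16], and drawing from exponential weights is standard in PAC-Bayesian analysis [6]. The squared difference between in-sample and out-of-sample losses was used as a variance term by Mhammedi, Grünwald and Guedj [12]. The new part is Lemma 2. It shows that for posterior mean predictors this variance is controlled by the estimation rate, and that averaging over orderings removes the rest of the test variance.

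Our improvement concerns estimation rates that are uniform over $H_d$, as the universal rate in [8] is. It also changes the procedure, and Section 5 shows that some change is necessary. The learners come from a minimax theorem, and we make no claim of computational efficiency.

## 2 THE FORMALISM

The sample consists of independent examples $z_i=(x_i,y_i)$, $1\le i\le m$, from a distribution $P$ on $X\times\{0,1\}$, where $X$ is a standard Borel space. This covers a target function with or without label noise. We assume that the input distribution $D$ has a density, otherwise arbitrary, with respect to a fixed $\sigma$-finite measure $\nu$. This is no restriction when $X$ is countable, and it allows every density on $\mathbb R^N$. As in [8], the VC dimension of $H_d$ is $O(d)$. All hidden constants depend only on the constant in this assumption. Suprema over classes are assumed measurable.

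A *hypothesis* is a function $q:X\to[0,1]$ giving the probability of predicting 1. Its loss is $\ell_q(x,y)=y+(1-2y)q(x)$, and its error is $\epsilon_g(q)=P\ell_q$. Here $Pf$ denotes the mean of $f$ under $P$, and $P_tf$ will denote its average over $z_1,\dots,z_t$. Remark 1 converts our output to a boolean function in the noise-free case.

A *candidate* consists of a test size $n<m$, a stake $0<c\le1/10$, a claimed error $\beta\in[0,1]$, and a learner. Write $s=m-n$. For each $s<t\le m$, the learner maps $z_1,\dots,z_{t-1}$ to a hypothesis $q_t$. Define

$$M(z_1,\dots,z_m)=\prod_{t=s+1}^m\bigl(1+c(\beta-\ell_{q_t}(z_t))\bigr),\qquad W=\frac1{m!}\sum_\sigma M(z_{\sigma(1)},\dots,z_{\sigma(m)}).$$

The candidate is *accepted* if $W\ge1/2$. To form its *output*, draw a permutation $\sigma$ with probability proportional to its term in $W$, and average the $n$ hypotheses produced along that ordering.

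A *family* is a set of candidates sharing $n$, $c$ and two further parameters $r>0$ and $\Lambda\ge1$ with $cnr\ge\Lambda$. The claims within a family are distinct multiples of $r$. Given finitely many families, *tilted cross validation* returns the output $\hat h$ of the accepted candidate with the smallest $\beta+r$. If none is accepted, $\hat h$ is arbitrary.

## 3 THE APPROXIMATION AND ESTIMATION RATES

The approximation rate is $\epsilon_g(d)=\inf_{h\in H_d}\epsilon_g(h)$. For a given $d$, put

$$\Psi_t=\sup_{h\in H_d}|(P-P_t)\ell_h|,\qquad\Phi(d,t)=E\Psi_t .$$

We call $\rho$ a *uniform estimation rate bound* if $\Pr[\Psi_t\le\rho(d,t)]\ge1/2$ for each $d$ and $t$. It may depend on $P$, and may be far below the worst-case rate.

We use four standard facts. The inequalities behind them are in [5, Chapters 6, 11, 13].

**(i)** By Jensen's inequality, $\Phi(d,t)$ is nonincreasing in $t$ and $t\Phi(d,t)$ is nondecreasing. Hence $\Phi(d,m-n)\le(1+2n/m)\Phi(d,m)$ for $n\le m/2$.

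**(ii)** Suppose a function of $t$ independent examples changes by at most $1/t$ when one example is replaced. Then it deviates from its mean by $y$ in a given direction with probability at most $e^{-2ty^2}$. In particular, $\Phi(d,t)\le\rho(d,t)+1/\sqrt t$.

**(iii)** $\Phi(d,t)=O(\sqrt{d/t})$.

**(iv)** The quantity $\Xi_t=\sup_{h,h'\in H_d}\bigl|(P-P_t)|\ell_h-\ell_{h'}|\bigr|$ satisfies $E\Xi_t\le16\Phi(d,t)+8/\sqrt t$.

For (iv), let $\mathfrak R=E\sup_h|t^{-1}\sum_{i\le t}\xi_i\ell_h(z_i)|$, where the $\xi_i$ are independent random signs. Symmetrization, contraction and the triangle inequality each cost a factor of 2, so $E\Xi_t\le8\mathfrak R$. Desymmetrization gives $\mathfrak R\le2\Phi(d,t)+1/\sqrt t$.

## 4 THE BOUND

Fix $0<\delta\le1/4$ and write $L=\ln(d/\delta)$.

**Theorem 1** *There are families of candidates, depending only on the classes $H_d$ and on $\nu$, $m$ and $\delta$, with the following property. For every $P$ and every uniform estimation rate bound $\rho$, with probability at least $1-\delta$,*

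$$\epsilon_g(\hat h)\le\min_{d,\gamma}\left\{\epsilon_g(d)+\rho_\gamma+O\left(\sqrt{\frac{\rho_\gamma L}{\gamma m}}+\Bigl(\frac L{\gamma m}\Bigr)^{2/3}+\sqrt{\frac Lm}\right)\right\},\tag{2}$$

*where $\rho_\gamma=\rho(d,(1-\gamma)m)$ and $\gamma m$ ranges over the integers in $[1,m/2]$. Also, with probability at least $1-\delta$,*

$$\epsilon_g(\hat h)\le\min_d\left\{\epsilon_g(d)+\rho(d,m)+O\left(\Bigl(\frac{\rho(d,m)^2L}m\Bigr)^{1/3}+\sqrt{\frac Lm}\right)\right\}.\tag{3}$$

Whenever (2) is nontrivial, each of its three remainder terms is at most $\sqrt{L/\gamma m}$. All three are of smaller order when $\rho_\gamma$, $\gamma$ and $L/\gamma m$ tend to zero. The rule is not given $\gamma$.

The proof uses two lemmas. The first says that accepted claims can be trusted, whatever the learners are.

**Lemma 1** *Suppose the sum of $e^{-\Lambda}$ over all families is at most $\delta/8$. Then for any fixed candidate, with parameters $\beta_0$ and $r_0$,*

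$$\Pr[\epsilon_g(\hat h)>\beta_0+r_0]\le\Pr[\text{this candidate is not accepted}]+\delta/2 .$$

**Proof:** Let $\bar q$ be the output of any candidate. Every reordering of the sample has the same distribution, so

$$E\bigl[We^{cn(\epsilon_g(\bar q)-\beta)}\bigr]=E\prod_{t>s}\bigl(1+c(\beta-\ell_{q_t}(z_t))\bigr)e^{-c(\beta-\epsilon_g(q_t))}\le1 .$$

The inequality follows by conditioning on the past and using $(1+a)e^{-a}\le1$.

Put $b=\beta_0+r_0$. A candidate with $\beta+r\le b$ is therefore accepted with $\epsilon_g(\bar q)>b$ with probability at most $2e^{-\Lambda(b-\beta)/r}$. Within a family, the numbers $(b-\beta)/r$ for these candidates are at least 1 and at least 1 apart. The probabilities thus sum to at most $4e^{-\Lambda}$ in each family, and to at most $\delta/2$ overall. If the fixed candidate is accepted, the selected one has $\beta+r\le b$. ∎

The second lemma provides a learner whose claim is accepted even though $n$ may be much smaller than $1/r^2$.

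**Lemma 2** *Fix $d$. Let $n\le m/2$, $0<c\le1/10$, $\Lambda\ge1$, $r>0$ and $\epsilon,\phi\ge0$ satisfy*

$$\beta:=\epsilon+\phi+900r\le1,\qquad mr^2\ge\Lambda,\qquad\Lambda\le cnr\le2\Lambda,\tag{4}$$

$$c\phi\le r,\qquad c^2\le r.\tag{5}$$

*Let $\mathcal P$ be the set of distributions $P$ for which $\Phi(d,m-n)\le\phi$ and some $h_P\in H_d$ has error in $[\epsilon-r,\epsilon]$. There is a single learner whose candidate is accepted with probability at least $1-e^{-\Lambda}$ under every $P\in\mathcal P$.*

**Proof:** In Steps 1–4, $P$ is drawn from a finitely supported prior on $\mathcal P$, and the sample is then drawn from $P$. We find a learner, depending on the prior, with

$$E\min(W,1)\ge1-e^{-\Lambda}/2.\tag{6}$$

Step 5 removes the prior.

*Step 1: The posterior mean.* Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$. Let $q_{t+1}$ be the posterior mean of the function $h_P$ given $\mathcal F_t$. Put $\lambda=\ell_{h_P}$ and $u_t=\ell_{q_{t+1}}$. Then $u_t$ is the posterior mean of the function $\lambda$, and it depends symmetrically on $z_1,\dots,z_t$.

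The losses on $z_t$ before and after training on it are

$$U_t=u_{t-1}(z_t),\qquad G_t=u_t(z_t)=E[\lambda(z_t)\mid\mathcal F_t].$$

We also need

$$a_t=P_tu_t,\qquad b_t=E[U_t\mid\mathcal F_{t-1}],\qquad e_t=E[G_t\mid\mathcal F_{t-1}],$$

$$V_t=G_t(1-G_t),\qquad B_t=P_t\bigl(u_t(1-u_t)\bigr),\qquad v_t=E[(U_t-G_t)^2\mid\mathcal F_{t-1}].$$

Note that $e_t=E[P\lambda\mid\mathcal F_{t-1}]\in[\epsilon-r,\epsilon]$.

For $s\le t\le m$ define

$$\theta_t=\Bigl(E\bigl[\max\{P_t\lambda-\epsilon,\ \Psi_t-\phi,\ \Xi_t-16\phi\}\bigm|\mathcal F_t\bigr]-24r\Bigr)_+ .$$

This is a symmetric function of $z_1,\dots,z_t$. Given $P$, each of the three variables in the maximum has mean at most $8/\sqrt t\le12r$, by (i) and (iv). By (ii) and Jensen's inequality,

$$E\theta_t\le3\int_{12r}^\infty e^{-my^2}dy\le re^{-144\Lambda}.\tag{7}$$

We have $a_t=E[P_t\lambda\mid\mathcal F_t]$ and $Pu_t\le a_t+\Psi_t$. Therefore

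$$a_t\le\epsilon+24r+\theta_t,\qquad b_{t+1}\le\epsilon+\phi+48r+2\theta_t.\tag{8}$$

Next we bound $v_{t+1}$. Let $\lambda',\lambda''$ be independent draws from the posterior at time $t$, and let $E'$ average over them. These functions are boolean, so pointwise

$$(\lambda-u_t)^2=E'|\lambda-\lambda'|-\tfrac12E'|\lambda'-\lambda''| .$$

It follows that $P(\lambda-u_t)^2\le P_t(\lambda-u_t)^2+\frac32\Xi_t$. The first term on the right has conditional mean $B_t$ given $\mathcal F_t$. By the orthogonality property of conditional expectation,

$$v_{t+1}=E[P(\lambda-u_t)^2\mid\mathcal F_t]-E[V_{t+1}\mid\mathcal F_t].$$

Consequently

$$v_{t+1}\le B_t-E[V_{t+1}\mid\mathcal F_t]+24\phi+36r+2\theta_t.\tag{9}$$

*Step 2: Tilting the order of the sample.* For $s<t\le m$ put

$$F_t=1+c(e_t-G_t),\qquad R_t=1+c(a_t-G_t),\qquad J_t=1+c\bigl(\min(a_t,\epsilon+24r)-G_t\bigr).$$

All three lie in $[1-c,1+c]$. By (8) and $e_t\ge\epsilon-r$,

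$$R_t-c\theta_t\le J_t\le R_t,\qquad J_t\le F_t+25cr\le e^{28cr}F_t.\tag{10}$$

Let $\mathcal R_t$ consist of the events about the sample that are invariant under permutations of $z_1,\dots,z_t$. Then $E[F_t\mid\mathcal F_{t-1}]=1$ by definition, and $E[R_t\mid\mathcal R_t]=1$ by exchangeability. Also, $R_\tau$ and $J_\tau$ are $\mathcal R_t$-measurable for $\tau>t$. Hence $\prod F_t$ and $\prod R_t$ are densities of probability measures $Q^F$ and $Q^R$ with respect to the law of the sample.

Let $\Gamma=\prod J_t$, and let $N$ be the measure with density $\Gamma$. By (10) and (4),

$$N\le Q^R,\qquad N\le e^{56\Lambda}Q^F.\tag{11}$$

Integrating out the factors $F_m,F_{m-1},\dots,F_{t+1}$ and using (7) gives

$$E\Bigl[\theta_t\prod_{\tau>t}J_\tau\Bigr]\le e^{56\Lambda}E\theta_t\le re^{-88\Lambda}.\tag{12}$$

This has two consequences. First, $E[J_t\mid\mathcal R_t]\ge1-c\theta_t$, so

$$E\prod_{\tau\ge t}J_\tau\ge E\prod_{\tau>t}J_\tau-cre^{-88\Lambda}.$$

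The total mass of $N$ is therefore at least $1-2\Lambda e^{-88\Lambda}$.

Second, conditioning successively on $\mathcal R_{s+1},\dots,\mathcal R_t$ shows that $E[\Gamma\theta_t]$ is at most the left side of (12). By Markov's inequality,

$$\sum_{t=s}^{m-1}\theta_t\le nr\tag{13}$$

outside a set of $N$-measure at most $e^{-88\Lambda}$.

*Step 3: The total variance is small.* Under the two tilted measures,

$$E_{Q^R}[V_t\mid\mathcal R_t]=E[R_tV_t\mid\mathcal R_t]\ge B_t-c,$$

$$E_{Q^F}[V_t\mid\mathcal F_{t-1}]=E[F_tV_t\mid\mathcal F_{t-1}]\le E[V_t\mid\mathcal F_{t-1}]+c.$$

Apply the Azuma–Hoeffding inequality to the variables $V_t\in[0,1]$, in decreasing order of $t$ under $Q^R$ and in increasing order under $Q^F$. With sums over $s<t\le m$, this gives

$$\sum B_t\le\sum V_t+cn+\sqrt{30n\Lambda},\qquad\sum V_t\le\sum E[V_t\mid\mathcal F_{t-1}]+cn+\sqrt{30n\Lambda}.$$

Each inequality fails with probability at most $e^{-60\Lambda}$ under its own measure. By (11), both hold outside a set of $N$-measure at most $2e^{-4\Lambda}$.

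Combine them with (9), (13) and $\sum B_{t-1}\le1+\sum B_t$ to obtain

$$\sum v_t\le n(24\phi+38r+2c)+1+11\sqrt{n\Lambda}.$$

By (4) and (5), it follows that

$$c^2\sum v_t\le64cnr+1+11\sqrt{cnr\Lambda}\le145\Lambda.\tag{14}$$

This is the only use of (5).

*Step 4: The score dominates the tilt.* Let $Y_t=1+c(\beta-U_t)$, so that $M=\prod Y_t$. Given $\mathcal F_{t-1}$, the difference $F_t-Y_t$ has mean $-c(\beta-b_t)$ and variance $c^2\operatorname{Var}(U_t-G_t\mid\mathcal F_{t-1})$. Use the identity $F^2/Y=(F-Y)^2/Y+2F-Y$, together with $Y_t\ge1/2$ and $|\beta-b_t|\le1$. With $\chi(a)=-a+|a|/2$, we get

$$E_{Q^F}[F_t/Y_t\mid\mathcal F_{t-1}]=E[F_t^2/Y_t\mid\mathcal F_{t-1}]\le1+c\,\chi(\beta-b_t)+2c^2\operatorname{Var}(U_t-G_t\mid\mathcal F_{t-1}).\tag{15}$$

The slopes of $\chi$ are $-3/2$ and $-1/2$, and (8) gives $\beta-b_t\ge852r-2\theta_{t-1}$. So (15) is at most $e^{\omega_t}$, where

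$$\omega_t=-426cr+3c\theta_{t-1}+2c^2v_t$$

is $\mathcal F_{t-1}$-measurable. By Markov's inequality under $Q^F$ and by (11),

$$\prod(F_t/Y_t)\le\exp\Bigl(60\Lambda+\sum\omega_t\Bigr)$$

outside a set of $N$-measure at most $e^{-4\Lambda}$. When (13) and (14) also hold,

$$\Gamma/M\le\exp\bigl((56+60-426+6+290)\Lambda\bigr)\le1 .$$

Adding the exceptional sets and the missing mass of $N$, we find

$$N(M\ge\Gamma)\ge1-5e^{-4\Lambda}\ge1-e^{-\Lambda}/2 .$$

The average of $\Gamma\,\mathbf 1[M\ge\Gamma]$ over all orderings of the sample is at most $W$. It is also at most $E[\prod R_t\mid\mathcal R_m]=1$. Its expectation is $N(M\ge\Gamma)$, which proves (6).

*Step 5: Removing the prior.* We may take $\nu$ to be a probability measure. Describe a learner by its partial products $M_t$ and the functions $\tilde q_t=M_{t-1}q_t$. The possible descriptions are exactly those satisfying

$$M_s=1,\qquad0\le\tilde q_t\le M_{t-1},\qquad M_t=(1+c\beta-cy_t)M_{t-1}-c(1-2y_t)\tilde q_t(x_t).$$

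Regard these functions as elements of the $L^2$ spaces built from $\nu$ and uniform labels. The constraints are linear and define a bounded, closed, convex set. This set is weakly compact.

For each $P$, the functional $E_P\min(W,1)$ is concave on this set. It is norm continuous, by absolute continuity and bounded convergence, and hence weakly upper semicontinuous.

Fan's minimax theorem [7] allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, provided the payoff is concave and upper semicontinuous in the first variable and affine in the second. Apply it to learners and finitely supported priors. We obtain one learner satisfying (6) under every $P\in\mathcal P$. Markov's inequality for $1-\min(W,1)$ then gives $\Pr[W<1/2]\le e^{-\Lambda}$. ∎

**Proof of Theorem 1:** For positive integers $d,j,k$ set

$$r=\frac j{\sqrt m},\qquad\phi=kr,\qquad\Lambda=\ln\frac{80(djk)^2}\delta,\qquad c=\min\Bigl(\frac1k,\sqrt r\Bigr),\qquad n=\Bigl\lceil\frac\Lambda{cr}\Bigr\rceil .$$

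Keep the finitely many triples for which $\Lambda\le j^2$, $r\le1/900$ and $n\le m/2$. Each defines a family. It contains the candidate of Lemma 2 for every $\epsilon\in\{r,2r,\dots\}$ with $\epsilon+\phi+900r\le1$. Conditions (4) and (5) hold, and

$$\sum e^{-\Lambda}\le(\pi^2/6)^3\delta/80\le\delta/16.$$

By (ii), it suffices to prove (2) and (3) with $\Phi$ in place of $\rho$. The minimizers do not depend on the sample, so we may fix $d$ and $\gamma$. Write $n_0=\gamma m$, $\Phi=\Phi(d,m-n_0)$ and

$$T=\sqrt{\Phi L/n_0}+(L/n_0)^{2/3}+\sqrt{L/m}.$$

We may assume $L\le m$. If $T>\Phi$, replace $n_0$ by $\lfloor m/2\rfloor$. By (i), the new values of $\Phi$ and $T$ are then both at most a constant times the old $T$, so it is enough to treat the new $n_0$. In either case, (iii) lets us assume $T=O(\sqrt{(d+L)/m})$.

Choose $j=\lceil KT\sqrt m\rceil$ and $k=\lfloor\Phi/r\rfloor+1$, where $K\ge1$ is a constant. Then $KT\le r\le2KT$, $k=O(\sqrt d)$ and $\Lambda=O(L+\log K)$. Fix $K$ large enough that $\Lambda\le KL/4$.

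If $\epsilon_g(d)+\Phi+903r\ge1$, there is nothing to prove. Otherwise $r\le1/900$ and $\Lambda\le j^2$, and

$$\frac\Lambda{cr}\le\Lambda\Bigl(\frac\Phi{r^2}+r^{-3/2}\Bigr)\le\frac{n_0}{4K}+\frac{n_0}{4\sqrt K}\le n_0 .$$

So the triple is kept, $n\le n_0$, and $\Phi(d,m-n)\le\Phi\le\phi$.

Let $\epsilon$ be the least multiple of $r$ strictly above $\epsilon_g(d)$. Then $P\in\mathcal P$, and the corresponding candidate has $\beta+r\le\epsilon_g(d)+\Phi+903r$. Lemmas 1 and 2 give (2).

For (3) we may assume $L/m\le1/256$. Put

$$\bar\rho=\max\{\Phi(d,m),(L/m)^{1/4}\},\qquad\gamma=\bigl(L/(m\bar\rho)\bigr)^{1/3}.$$

Then $1/m\le\gamma\le\min(\bar\rho,1/4)$, and rounding $\gamma m$ up to an integer at most doubles $\gamma$. By (i), $\Phi(d,(1-\gamma)m)\le\Phi(d,m)+O(\gamma\bar\rho)$. Each remainder term of (2) is also $O(\gamma\bar\rho)$. Finally,

$$\gamma\bar\rho=O\Bigl(\bigl(\Phi(d,m)^2L/m\bigr)^{1/3}+\sqrt{L/m}\Bigr).\qquad∎$$

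**Remark 1 (boolean output).** For noise-free labels, $\hat h$ can be made boolean without changing the form of the bounds. Identify $X$ with a Borel subset of $[0,1]$. At the sample points, output the observed labels. On each open gap left by these points, threshold $\hat h$ at an independent uniform level. The conditional mean of the resulting error is at most $\epsilon_g(\hat h)$.

The masses of the gaps are dominated by the $m+1$ spacings $\Delta_i$ of a uniform sample. The deviation of the error from its conditional mean therefore has moment generating function at most

$$E\prod_i\cosh(a\Delta_i)\le\bigl(1-a^2/(m+1)^2\bigr)^{-(m+1)}\le e^{2a^2/m}\qquad(0\le a\le m/2).$$

The first inequality is Jensen's, applied to the representation of spacings as normalized exponential variables. With probability $1-\delta$, rounding thus costs $O(\sqrt{\ln(1/\delta)/m})$. The result need not lie in any $H_d$.

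**Remark 2 (nonuniform rates).** Kearns also allows $\rho$ to bound only the gap of the training error minimizer $h_d$. The same rule can retain his guarantee in that case, with $\log(dm)$ as the logarithmic factor.

For each $d$ and $n<m$, let $\Lambda=\ln(32d^2m/\delta)$ and $c=r=\sqrt{\Lambda/n}$. If $r\le1/10$, add a family with all claims in $[0,1]$ that are multiples of $r$. Its learner always returns $h_d$ trained on the first $m-n$ examples. These families add at most $\delta/16$ to the sum in Lemma 1.

Conditionally on any training sample with $\epsilon_g(h_d)\le\beta-6r$, we have $E[1/M]\le(1-6cr+2c^2)^n\le e^{-4\Lambda}$. Unconditionally, $E[M/W]=1$ by symmetry. Two applications of Markov's inequality show that the candidate is rejected with probability at most $\Pr[\epsilon_g(h_d)>\beta-6r]+2e^{-2\Lambda}$. Lemma 1 then gives, for every $b\ge0$,

$$\Pr[\epsilon_g(\hat h)>b+10r]\le\Pr[\epsilon_g(h_d)>b]+\delta .$$

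## 5 A CASE STUDY: THE COST OF THE SPLIT

Take $\rho(d,m)=\sqrt{d/m}$, the form used in the case study of [8], and suppress logarithms. With the best $\gamma$, the bound (1) exceeds $\epsilon_g(d)+\rho(d,m)$ by order $d^{1/6}/\sqrt m$. The excess in (3) is of order

$$\frac1{\sqrt m}+\frac{d^{1/3}}{m^{2/3}}.$$

At $d=\sqrt m$, for example, $m^{-5/12}$ becomes $m^{-1/2}$.

A better analysis of the ordinary method could not close this gap. Fix $\gamma$ and a level $\rho_0\le1$ with $\rho_0\sqrt m$ large, and put $a=(\rho_0/m)^{1/3}$. Let $D$ be uniform on $[0,1]$ and let the target be identically 0. There are two cases.

**A small test set: $\gamma m\le1/a^2$.** Let $H_1$ contain only the indicator $g_1$ of $[0,1/2)$. For $d\ge2$, add all functions that differ at no more than $d$ points from the indicator $g_2$ of $[1/2-a/4,1]$. Break training ties against $g_1$. The errors of $g_1$ and $g_2$ differ by $a/4\le1/(4\sqrt{\gamma m})$. By the central limit theorem, the test set prefers a modification of $g_2$ with probability bounded away from zero. The error is then $1/2+a/4$, whereas $\epsilon_g(1)+\rho(1,m)=1/2+O(1/\sqrt m)$.

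**A large test set: $\gamma m>1/a^2$.** Here $\gamma\rho_0>a$. Let $H_d$ contain all functions that differ at no more than $d$ points from the indicator of $[0,\rho_0]$. From $d_0=\lceil(1-\gamma)\rho_0m+\sqrt m\rceil$ on, add the target, and break training ties against it. With probability at least $3/4$, at most $d_0$ training points lie in $[0,\rho_0]$, and every $h_d$ then has error $\rho_0$. But $\epsilon_g(d_0)=0$, and we may take $\rho(d_0,m)=(1-\gamma)\rho_0+O(1/\sqrt m)$.

So for every $\gamma$, ordinary cross validation loses $\Omega(a)$ with constant probability on some problem, against a class whose uniform rate is at most $\rho_0$.

No rule can lower the coefficient of $\rho$ in (3). For parity functions under the uniform distribution on $\{0,1\}^{2m}$, with a parity target, the approximation error is 0 and $1/2$ is a uniform rate. If the target is chosen at random, labels outside the span of the sample are fair coins. Every rule therefore has expected error at least $1/2-2^{-m}$.

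## 6 KNOWN INPUT DISTRIBUTIONS

In the intervals problem of [8], and in the perceptron problem on the unit ball, the input distribution is specified. If the rule may use it, the cube root term disappears.

**Theorem 2** *If $D$ is known, there is a rule such that, for every $P$ with input distribution $D$ and every uniform estimation rate bound $\rho$, with probability at least $1-\delta$,*

$$\epsilon_g(\hat h)\le\min_d\Bigl\{\epsilon_g(d)+\rho(d,m)+O\bigl(\sqrt{L/m}\bigr)\Bigr\}.$$

**Proof:** Let the learner supply, along with $q_t$, a function $w_t:X\to[-2,2]$ of mean zero under $D$. In $M$, replace the loss by $\ell_{q_t}(z_t)+w_t(x_t)$. Every factor is still at least $1/2$, and Lemma 1 is unchanged. Step 5 is also unchanged, with $\nu=D$ and the additional coordinates $M_{t-1}w_t$, whose constraints are linear.

We claim that Lemma 2 now holds without (5). Keep all the quantities of Steps 1 and 2. Condition on $\mathcal F_{t-1}$ and on $x_t=x$. All distributions in the prior share $D$, so observing $x$ does not change the posterior.

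Let $q$ be the posterior mean of $h_P(x)$ and let $p$ be the conditional probability that $y_t=1$. Let $q^y$ be the posterior mean of $h_P(x)$ after also observing $y_t=y$. Then

$$q=pq^1+(1-p)q^0,\qquad p(1-p)(q^1-q^0)^2\le q(1-q),$$

where the inequality is the law of total variance.

The new learner predicts $q'=q+(2p-1)q(1-q)$, which lies in $[0,1]$. This lowers the conditional mean loss by

$$\kappa(x)=(2p-1)^2q(1-q).$$

Since $q^0+q^1-2q=(1-2p)(q^1-q^0)$, the conditional standard deviation of $\ell_{q'}(z_t)-G_t$ is

$$\sqrt{p(1-p)}\,\bigl|q^0+q^1-2q'\bigr|\le\sqrt{\kappa(x)}+|2p-1|q(1-q)\le\tfrac32\sqrt{\kappa(x)}.$$

Let $\zeta(x)\in[-1,1]$ be the conditional mean of $\ell_{q'}(z_t)-G_t$, and choose $w_t=D\zeta-\zeta$. The new loss $U_t'=\ell_{q'}(z_t)+w_t(x_t)$ satisfies

$$E[U_t'\mid\mathcal F_{t-1}]=b_t-D\kappa,\qquad\operatorname{Var}(U_t'-G_t\mid\mathcal F_{t-1})\le\tfrac94D\kappa .$$

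With $U_t'$ in place of $U_t$, the right side of (15) is at most

$$1+c\,\chi(\beta-b_t)-\tfrac c2D\kappa+\tfrac92c^2D\kappa\le1+c\,\chi(\beta-b_t),$$

because $c\le1/10$. Step 4 therefore goes through without the term $v_t$, and Step 3 is not needed. This proves the claim.

Use the families from the proof of Theorem 1, but with $c=1/10$. Given $d$, take $j=\lceil K\sqrt L\rceil$ and $k=\lfloor\Phi(d,m)/r\rfloor+2$. For a large enough constant $K$ we have $22\Lambda\le j^2$. We may assume $\epsilon_g(d)+\Phi(d,m)+904r<1$.

Then $n\le11\Lambda/r\le rm/2$, so the triple is kept. By (i), $\Phi(d,m-n)\le\Phi(d,m)+r\le\phi$. Choosing $\epsilon$ as before and applying the two lemmas gives error at most $\epsilon_g(d)+\Phi(d,m)+904r$, with $r=O(\sqrt{L/m})$. ∎

For uniform estimation rates, then, the tradeoff in $\gamma$ can be reduced polynomially whenever $\rho$ is polynomially small. It disappears when $\rho\le(L/m)^{1/4}$ or when $D$ is known. We have not determined whether the term $(\rho^2L/m)^{1/3}$ is necessary for unknown $D$ and larger $\rho$, or whether an efficient learner can satisfy Lemma 2.
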